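# Hedging with Noisy Gradient Descent: Real Weights Fail, Complex Weights Succeed

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on the square roots of the weights has essentially the regret bound of Hedge (Amid and Warmuth, 2020a). We ask whether this remains true when the gradient is only correct on average, and show that it does not. Already for two experts, Gaussian noise of arbitrarily small standard deviation $\sigma$ forces regret $\Omega(T/\log(1/\sigma))$ in $T$ trials. With bandit feedback, the regret under the best learning rate is $\Theta(T/\log T)$.

Both failures disappear when the square roots are complex numbers. Gaussian noise then yields the shifting bound of Fixed Share, and the bandit update has exactly the bound $\sqrt{2nT\log n}$ of Exp3. With square roots in $\mathbb R^3$, the same bandit update tracks the best arm with high probability. As a by-product, we obtain a policy gradient method with $\sqrt T$ regret against adversarial losses that loses this guarantee when its gradient estimate is Rao–Blackwellized.

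## 1. Introduction

The Hedge algorithm keeps a probability vector $\boldsymbol w$ over $n$ experts and updates it multiplicatively. Amid and Warmuth (2020a) write $w_i=u_i^2$, take a gradient descent (GD) step on $\boldsymbol u$, and rescale $\boldsymbol u$ to unit length. They prove that this update has the regret bound of Hedge, up to a constant.

Their analysis uses exact gradients, but GD is usually run with noisy ones. For convex losses this hardly matters, since unbiased noise only adds a variance term to the regret bound. *Does the reparameterized update tolerate unbiased noise as well?* We answer this for Gaussian noise added to each step, and for the sampling noise of the bandit setting, where only the loss of the chosen expert is seen.

The answer depends on a choice that is invisible without noise. We may write $w_i=\|\boldsymbol u_i\|^2$ with $\boldsymbol u_i\in\mathbb R^k$. The case $k=1$ is the original reparameterization, and $k=2$ is the complex one. Exact GD produces the same weights for every $k$. With noise, the regret is as follows. The lower bounds hold for two experts and a fixed comparator, and $S$ is the number of segments of a shifting comparator.

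| | Gaussian noise | Bandit feedback |
|---|---|---|
| $k=1$ | $\Omega(T/\log(1/\sigma))$ | $\Theta(T/\log T)$ |
| $k=2$ | $O(\sqrt{T\log n})$ for all $\sigma^2\le\frac1{2nT}$, and $O(\sqrt{TS\log(nT)})$ for $\sigma^2=\frac1{2nT}$ | $\sqrt{2nT\log n}$ |
| $k=3$ | as for $k=2$ | $O(\sqrt{nTS\log(nT/\delta)})$ with probability $1-\delta$ |

Thus real weights can have regret $O(\sqrt T)$ only if $\sigma\le e^{-\Omega(\sqrt T)}$, while complex weights tolerate $\sigma\approx(nT)^{-1/2}$. None of our upper bounds uses forced exploration, biased loss estimates, or a share update.

**Previous work.** The equivalence of reparameterized GD and mirror descent in continuous time was developed by Amid and Warmuth (2020b) and Li et al. (2022). General regret bounds in discrete time are due to Ghai et al. (2022) and Barakat et al. (2026). The latter obtain $O(\sqrt T)$ with exact gradients and $O(T^{3/4})$ with one-point feedback on general losses. Their smoothness assumptions exclude weights near zero, which is where our effects arise. Schlisselberg et al. (2025) show that entropic mirror descent is sensitive to exponentially small *adversarial* errors. Our errors are random and have mean zero.

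Our bandit update is an instance of REINFORCE (Williams, 1992). Squared policies were analyzed with exact gradients by Mei et al. (2020) and Liu et al. (2023). The regret bounds that we know for REINFORCE assume stochastic losses (see Lattimore, 2026, and the references there). Chung et al. (2021) observed, for baselines, that variance alone does not determine how a policy gradient method behaves.

The work closest in mechanism concerns Prod, which linearizes the exponential factor of Hedge. Its bandit version with forced exploration has regret $\Theta(T^{2/3})$ (Freeman et al., 2020; Mortazavi et al., 2024), because of a second-order term in the log weight of the comparator. Zimmert and Marinov (2024) cancel this term by biasing the losses. A term of the same kind drives our lower bounds. In our upper bounds it is cancelled by the noise itself. The reason is classical: dimension two is critical for Brownian motion (Revuz and Yor, 1999, Chapter XI).

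**Outline.** Section 2 proves two lemmas on vector weights. Sections 3 to 5 derive the upper bounds from them. Section 6 gives the lower bounds, which are proved in the appendices. Section 7 lists open problems.

**Notation.** All norms are Euclidean, $\boldsymbol U=(\boldsymbol u_1,\dots,\boldsymbol u_n)$, $w_i=\|\boldsymbol u_i\|^2$, and $n\ge2$. Every algorithm starts with $w_i^1=1/n$. The loss vector $\boldsymbol\ell^t\in[0,1]^n$ may depend on earlier trials, and $\mathbb E_t$ conditions on those trials and on $\boldsymbol\ell^t$. A comparator is a fixed sequence of experts $i_1,\dots,i_T$. It has $S$ segments if it changes $S-1$ times. The regret is
$$R=\mathbb E\sum_{t=1}^T\big(\boldsymbol w^t\cdot\boldsymbol\ell^t-\ell^t_{i_t}\big).$$
The letters $c,C$ denote positive absolute constants, and $A\lesssim B$ means $A\le CB$.

## 2. Reparameterizing with Vector Weights

Continuous time suggests what to expect. Suppose that $d\boldsymbol u=-\eta\ell\,\boldsymbol u\,dt+\sigma\,d\boldsymbol B$ in $\mathbb R^k$. Away from the origin, Itô's formula gives $\log\|\boldsymbol u\|^2$ the drift
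$$-2\eta\ell+\frac{(k-2)\sigma^2}{\|\boldsymbol u\|^2}.$$
The first term is the multiplicative update. The second penalizes small weights when $k=1$, vanishes when $k=2$, and favors them when $k\ge3$. We need two exact statements of this kind for discrete steps.

**Lemma 1 (Gaussian steps)** *Let $k\ge2$, $\boldsymbol z\in\mathbb R^k$, $\sigma>0$, and let $\boldsymbol\xi$ be standard normal in $\mathbb R^k$. Then*
$$\mathbb E\log\|\boldsymbol z+\sigma\boldsymbol\xi\|^2\ \ge\ \log\max\{\|\boldsymbol z\|^2,\sigma^2\}.$$

**Proof** The function $\log\|\cdot\|$ is subharmonic for $k\ge2$. Its average over the sphere of radius $r$ around $\boldsymbol z$ is therefore at least $\log\|\boldsymbol z\|$. This average is symmetric in $r$ and $\|\boldsymbol z\|$, so it is also at least $\log r$. Now condition on $r=\sigma\|\boldsymbol\xi\|$. The quantity $\mathbb E\log\|\boldsymbol\xi\|^2$ increases with $k$, and for $k=2$ it is $\log2$ minus Euler's constant, which is positive. ∎

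For the bandit setting, fix $\boldsymbol u\ne\boldsymbol0$ and let $\hat{\boldsymbol u}=\boldsymbol u/\|\boldsymbol u\|$. We say that a unit vector $\boldsymbol v$ is *drawn around* $\boldsymbol u$ if it has density $k(\hat{\boldsymbol u}\cdot\boldsymbol v)^2$ with respect to the uniform distribution on the sphere. Write
$$\frac{\boldsymbol v}{\hat{\boldsymbol u}\cdot\boldsymbol v}=\hat{\boldsymbol u}+\boldsymbol\tau,\qquad\boldsymbol\tau\perp\hat{\boldsymbol u}.$$
Then $\mathbb E\boldsymbol\tau=\boldsymbol0$ by symmetry, and $\mathbb E(1+\|\boldsymbol\tau\|^2)=\mathbb E(\hat{\boldsymbol u}\cdot\boldsymbol v)^{-2}=k$. The step $\boldsymbol u\leftarrow\boldsymbol u-\eta\ell\,\boldsymbol v/(\boldsymbol u\cdot\boldsymbol v)$ multiplies $\|\boldsymbol u\|^2$ by
$$M(x)=(1-x)^2+x^2\|\boldsymbol\tau\|^2,\qquad\text{where }x=\eta\ell/\|\boldsymbol u\|^2 .$$

**Lemma 2 (Sampled steps)** *Let $x\ge0$.*

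*(a) If $k\ge2$, then $\mathbb E\log M(x)\ge-2x$. Equality holds for $k=2$ and $x\le1$.*

*(b) If $k\ge3$, then $\mathbb E\,M(x)^{-(k-2)/2}\le1+(k-2)\min\{x,1\}$.*

**Proof** Let $H(r)=-\log r$ for $k=2$ and $H(r)=r^{2-k}$ for $k\ge3$. If $\boldsymbol v$ were uniform, then for $b>0$ the vector $b\boldsymbol\tau\in\mathbb R^{k-1}$ would have the Cauchy density
$$P_b(\boldsymbol y)=c_k\,b\,(b^2+\|\boldsymbol y\|^2)^{-k/2}.$$
This is the Poisson kernel of a half-space, and for $a>0$,
$$\int H\big(\sqrt{a^2+\|\boldsymbol y\|^2}\big)P_b(\boldsymbol y)\,d\boldsymbol y=H(a+b).\tag{1}$$
For $k\ge3$, this is Poisson's formula for the function $H(\|\boldsymbol z\|)$, which is bounded and harmonic on $\{z_1\ge a\}$ (Axler et al., 2001, Chapter 7). For $k=2$, it is the classical integral $\frac1\pi\int_{\mathbb R}\frac{\log(a^2+b^2t^2)}{1+t^2}dt=2\log(a+b)$.

Drawing $\boldsymbol v$ around $\boldsymbol u$ changes the density of $b\boldsymbol\tau$ to
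$$\frac{kb^2}{b^2+\|\boldsymbol y\|^2}\,P_b=P_b-b\,\partial_bP_b .$$
Applying $1-b\,\partial_b$ to (1) therefore gives
$$\mathbb E\,H\big(\sqrt{a^2+b^2\|\boldsymbol\tau\|^2}\big)=H(a+b)-bH'(a+b).$$
This extends to $a=0$ by monotone convergence.

The lemma is trivial for $x=0$. Otherwise take $a=|1-x|$ and $b=x$, so that $r:=a+b=\max\{1,2x-1\}\ge\max\{1,x\}$. For $k=2$ we get $\mathbb E\log M=2\log r-2x/r$, which proves (a). For $k\ge3$ we get $\mathbb EM^{-(k-2)/2}=r^{2-k}+(k-2)xr^{1-k}$. This proves (b), and (a) follows by Jensen's inequality. ∎

## 3. The Reparameterization of the Fixed Share Algorithm

Fixed Share competes with shifting comparators by giving every expert a little weight after each trial. With vector weights, noise has the same effect.

> **Algorithm 1: Fixed Share.** In each trial, incur loss $\boldsymbol w\cdot\boldsymbol\ell^t$. Set $w_i\leftarrow w_ie^{-2\eta\ell_i^t}$ for all $i$ and normalize. Then set $w_i\leftarrow(1-\alpha)w_i+\alpha/n$.

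> **Algorithm 2: Noisy Reparameterized Hedge.** In each trial, incur loss $\boldsymbol w\cdot\boldsymbol\ell^t$. Set
> $$\boldsymbol u_i\leftarrow\boldsymbol u_i-\eta\ell_i^t\boldsymbol u_i+\sigma\boldsymbol\xi_i^t$$
> for all $i$, with independent standard normal $\boldsymbol\xi_i^t\in\mathbb R^k$. Then set $\boldsymbol U\leftarrow\boldsymbol U/\|\boldsymbol U\|$.

For $k=1$ and $\sigma=0$, Algorithm 2 is the reparameterized Hedge algorithm of Amid and Warmuth (2020a).

**Theorem 3 (Fixed Share bound (Herbster and Warmuth, 1998; Cesa-Bianchi and Lugosi, 2006))** *With $\eta$ and $\alpha$ tuned to $n,S,T$, Algorithm 1 has regret $O(\sqrt{TS\log(nT)})$ against every comparator with $S$ segments.*

**Theorem 4 (Noisy reparameterized Hedge bound)** *Let $k\ge2$, $0<\eta\le1/2$ and $\sigma>0$. Against every comparator with $S$ segments, Algorithm 2 satisfies*
$$R\le\frac{\log n+(S-1)\log(kn+\sigma^{-2})+kn\sigma^2T}{2\eta}+\frac{3\eta T}2 .$$

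Tuning $\eta$ gives the upper bounds for Gaussian noise in the table.

**Proof** Let $Z_t$ be the value of $\|\boldsymbol U\|^2$ before the normalization in trial $t$. Then
$$\mathbb E_tZ_t=\sum_iw_i^t(1-\eta\ell_i^t)^2+kn\sigma^2 .$$
Lemma 1, together with $\log(1-x)\ge-x-x^2$ on $[0,1/2]$ and $\log Z_t\le Z_t-1$, gives
$$\mathbb E_t\log w_i^{t+1}-\log w_i^t\ \ge\ 2\eta(\boldsymbol w^t\cdot\boldsymbol\ell^t-\ell_i^t)-3\eta^2-kn\sigma^2 .$$
Sum this over a segment on which the comparator is $i$. In expectation, the left side sums to at most $\mathbb E\log(1/w_i^s)$, where $s$ is the first trial of the segment. For $s=1$ this is $\log n$. For $s>1$, Lemma 1 bounds it by
$$\log\mathbb EZ_{s-1}-\log\sigma^2\le\log(kn+\sigma^{-2}).$$
Adding up the segments proves the theorem. ∎

Lemma 1 also applies to unnormalized updates. For $k\ge2$, adding the noise increases the expected unnormalized relative entropy from any comparator by at most $kn\sigma^2$. The bounds of Amid and Warmuth (2020a) for Winnow and the unnormalized exponentiated gradient update are proved by summing the progress in this divergence. They therefore hold in expectation under Gaussian noise, with $kn\sigma^2T$ added to the initial divergence.

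## 4. The Reparameterization of the Exp3 Algorithm

In the bandit setting the learner draws an expert, now called an arm, and sees only its loss. Exp3 runs Hedge on importance weighted losses. Our update runs reparameterized Hedge on an importance weighted gradient.

> **Algorithm 3: Exp3.** In each trial, draw $I\sim\boldsymbol w$ and observe $\ell_I^t$. Set $w_I\leftarrow w_I\exp(-2\eta\ell_I^t/w_I)$ and normalize.

> **Algorithm 4: Reparameterized Exp3.** In each trial, draw $I\sim\boldsymbol w$ and observe $\ell_I^t$. Draw $\boldsymbol v$ around $\boldsymbol u_I$ and set
> $$\boldsymbol u_I\leftarrow\boldsymbol u_I-\eta\ell_I^t\,\frac{\boldsymbol v}{\boldsymbol u_I\cdot\boldsymbol v}.$$
> Then set $\boldsymbol U\leftarrow\boldsymbol U/\|\boldsymbol U\|$.

For every $k$, the expected step of $\boldsymbol u_i$ is $-\eta\ell_i^t\boldsymbol u_i$, which is the step of reparameterized Hedge. For $k=1$ the direction cancels, and the update is $u_I\leftarrow u_I-\eta\ell_I^t/u_I$.

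**Theorem 5 (Exp3 bound (Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012))** *With $\eta=\sqrt{\log n/(2nT)}$, Algorithm 3 has regret at most $\sqrt{2nT\log n}$ against every fixed arm.*

**Theorem 6 (Reparameterized Exp3 bound)** *Let $k\ge2$ and $\eta>0$. Against every fixed arm, Algorithm 4 satisfies*
$$R\le\frac{\log n}{2\eta}+\frac{k\eta nT}2 .$$
*For $k=2$ and the learning rate of Theorem 5, this equals $\sqrt{2nT\log n}$.*

**Proof** Let $I_t$ be the arm drawn in trial $t$, and let $M_t=M(\eta\ell^t_{I_t}/w^t_{I_t})$. Before normalization, $\|\boldsymbol U\|^2$ equals
$$Z_t=1-2\eta\ell_{I_t}^t+\eta^2(\ell_{I_t}^t)^2\,\frac{1+\|\boldsymbol\tau_t\|^2}{w_{I_t}^t}.\tag{2}$$
Hence $\mathbb E_t\log Z_t\le\mathbb E_tZ_t-1\le-2\eta\,\boldsymbol w^t\cdot\boldsymbol\ell^t+kn\eta^2$. For every arm $i$,
$$\log w_i^{t+1}-\log w_i^t=\mathbf 1[I_t=i]\log M_t-\log Z_t .\tag{3}$$
By Lemma 2(a), the first term on the right has conditional expectation at least $-2\eta\ell_i^t$. Thus
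$$\mathbb E_t\log w_i^{t+1}-\log w_i^t\ge2\eta(\boldsymbol w^t\cdot\boldsymbol\ell^t-\ell_i^t)-kn\eta^2 .$$
Sum over $t$ and use $w_i^1=1/n$ and $w_i^{T+1}\le1$. ∎

Algorithm 4 is a policy gradient method. The pair $(I,\boldsymbol v)$ is drawn from the policy $\pi_{\boldsymbol U}(i,\boldsymbol v)=k(\boldsymbol u_i\cdot\boldsymbol v)^2/\|\boldsymbol U\|^2$. At $\|\boldsymbol U\|=1$, a REINFORCE step on the observed loss $\ell$ gives
$$\boldsymbol U-\tfrac\eta2\,\ell\,\nabla\log\pi_{\boldsymbol U}(I,\boldsymbol v)=(1+\eta\ell)\,\boldsymbol U-\eta\ell\,\frac{\boldsymbol e_I\otimes\boldsymbol v}{\boldsymbol u_I\cdot\boldsymbol v}.$$
After normalization, this is Algorithm 4 with loss $\ell/(1+\eta\ell)\in[\ell-\eta,\ell]$. So the upper bounds for Algorithm 4 hold for normalized REINFORCE with an additional term $\eta T$.

## 5. Shifting Bounds with High Probability

Bounds that hold with high probability against shifting comparators are usually obtained by combining biased loss estimates with a share update (Auer et al., 2002; Neu, 2015). In dimension three, Algorithm 4 needs neither. Lemma 2(b) takes the place of the exponential moment bound that Neu (2015) derives from biased estimates.

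**Theorem 7 (Shifting bound for reparameterized Exp3)** *Let $k=3$, $0<\eta\le1/8$, $\delta\in(0,1)$, $S\ge1$ and $\Lambda=\log(6nT/\delta)$. With probability at least $1-\delta$, Algorithm 4 satisfies*
$$\sum_{t=1}^T\big(\ell^t_{I_t}-\ell^t_{i_t}\big)\le\frac{3S\Lambda}{\eta}+2\eta nT$$
*simultaneously for all comparators with at most $S$ segments. With $\eta$ tuned, the left side is at most $5\sqrt{nTS\Lambda}$.*

**Proof** Let $Y_t=1+\frac43\eta^2(1+\|\boldsymbol\tau_t\|^2)/w_{I_t}^t$. Then $Y_t\ge1$ and $\mathbb E_tY_t=1+4n\eta^2$. Since $e^{2\eta}\le4/3$, equation (2) implies
$$2\eta\ell_{I_t}^t\le\log Y_t-\log Z_t .\tag{4}$$
Each of the following three statements fails with probability at most $\delta/3$.

(i) We have $\sum_t\log Y_t\le4n\eta^2T+\log(3/\delta)$. This is Markov's inequality for $\prod_tY_t$.

(ii) For all $t$ we have $w_{I_t}^tM_t\ge\epsilon:=\delta^2/(36nT^2)$. Indeed, Lemma 2(b) gives $\mathbb E_t(w_{I_t}^tM_t)^{-1/2}\le2\sum_i\sqrt{w_i^t}\le2\sqrt n$. Now use Markov's inequality and a union bound.

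(iii) For every family of at most $S$ disjoint intervals $J$ of trials, each labeled with an arm $j$,
$$-\sum_{(J,j)}\sum_{t\in J}\mathbf 1[I_t=j]\log M_t\ \le\ 2\eta\sum_{(J,j)}\sum_{t\in J}\ell_j^t+2\log\frac{3(2nT^2)^S}{\delta}.$$
Indeed, Lemma 2(b) gives $\mathbb E_t\exp(-\frac12\mathbf 1[I_t=j]\log M_t)\le1+\eta\ell_j^t\le e^{\eta\ell_j^t}$. Apply Markov's inequality to the resulting supermartingale, and note that there are at most $(2nT^2)^S$ families.

Assume that all three hold. Let $N_t=\prod_{s<t}Z_s$, and call trial $t$ a *record* if $N_t=\min_{s\le t}N_s$. The unnormalized weight $N_tw_i^t$ changes only when arm $i$ is drawn. So it equals either $1/n$ or $N_sw^s_{I_s}M_s$ for some $s<t$. By (ii), all weights $w_i^t$ are at least $\epsilon$ at a record.

Consider a segment of the comparator that contains a record. Let $j$ be its arm, and let $r\le r'$ be its first and last records. Its *core* is the interval $[r,r')$. Its *gap* starts at $r'$ and ends just before the next record, or at $T$ if there is none. Since trial 1 is a record, the cores and gaps partition all trials.

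On a gap $[r',e]$ we have $N_e\ge N_{r'}$, and hence $-\sum_{r'\le t<e}\log Z_t\le0$. The remaining trial $e$ has loss at most one. On a core, (3) gives
$$-\sum_{r\le t<r'}\log Z_t\le\log\frac1\epsilon-\sum_{r\le t<r'}\mathbf 1[I_t=j]\log M_t .$$
Insert these bounds into (4), use (i), and apply (iii) to the cores. Since the losses and the terms $\log Y_t$ are non-negative,
$$2\eta\sum_t\big(\ell^t_{I_t}-\ell^t_{i_t}\big)\le4n\eta^2T+3\log\frac3\delta+S\Big(2\eta+\log\frac1\epsilon+2\log(2nT^2)\Big)\le4n\eta^2T+6S\Lambda .$$
For the last claim take $\eta=\sqrt{3S\Lambda/(2nT)}$. If this value exceeds $1/8$, then $5\sqrt{nTS\Lambda}\ge T$ and the claim is trivial. ∎

## 6. Lower Bounds for Real Weights

We now return to the original reparameterization $w_i=u_i^2$. In both theorems the loss sequence is fixed in advance, so the adversary never sees the noise. We do not optimize the constants.

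**Theorem 8 (Gaussian noise)** *There are constants $c,\sigma_0>0$ with the following property. Let $k=1$, $n=2$, $T\ge1$, $\eta\in(0,1]$ and $\sigma\in(0,\sigma_0]$. On some fixed loss sequence, Algorithm 2 has regret at least $cT/\log(1/\sigma)$ against expert 1.*

**Theorem 9 (Bandit feedback)** *Let $k=1$, $n=2$ and $T\ge2$. For every $\eta\in(0,1]$ there is a fixed loss sequence on which Algorithm 4 has regret at least $cT/\log T$ against arm 1. Conversely, for $\eta=(\log T)/(20T)$ the regret against either arm is always at most $CT/\log T$.*

The two constructions share one idea. The adversary lowers the weight of expert 1 until it is slightly above the noise level, and then raises it again. While the weight is small, the noise reduces its expected logarithm by a constant. Recovering this amount costs the learner regret of order $1/\eta$. Such a cycle takes $1/\eta$ trials times a logarithmic factor, so the learning rate cancels. The adversary can time the cycles without seeing the weights, because the noise on expert 2 resets the state whenever expert 1 dominates.

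Theorems 6 and 9 have a consequence for variance reduction. The direction $\boldsymbol v$ has no effect on the loss, so it is tempting to replace the gradient estimate by its conditional expectation given $I$. This keeps the mean and divides the second moment by $k$. But the new step is $\boldsymbol u_I\leftarrow(1-\eta\ell_I^t/w_I)\boldsymbol u_I$, which produces the weights of the case $k=1$. With two arms, averaging out $\boldsymbol v$ therefore raises the best worst-case regret from $O(\sqrt T)$ to $\Theta(T/\log T)$.

## 7. Open Problems

Our lower bounds concern constant learning rates. Can a learning rate that depends on the observed weights rescue the real update? Lemma 1 uses the rotation invariance of the noise, and we do not know whether complex weights also tolerate stochastic rounding to a grid. Finally, the minimax bandit regret is of order $\sqrt{nT}$. Can vector weights combined with a power other than the square remove the logarithm from Theorem 6?

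## Appendix A. Proof of Theorem 8

Let $h=\min\{\eta,1/2\}$, $\beta=1-h$, $\gamma=\beta^2\ge1/4$ and $\nu^2=\sigma^2/(1-\gamma)$. A *down* trial has losses $(h/\eta,0)$, and an *up* trial has losses $(0,h/\eta)$. The algorithm has the same normalized weights as the process
$$\boldsymbol U=(X,Y)\ \leftarrow\ A\boldsymbol U+\sigma\|\boldsymbol U\|\boldsymbol\xi ,$$
where $A=\operatorname{diag}(\beta,1)$ in a down trial and $A=\operatorname{diag}(1,\beta)$ in an up trial. We will choose a small constant $\delta$, and then a constant $\nu_0$ that is small in terms of $\delta$. The constants hidden in $\lesssim$ depend on neither.

**Step 1: Regret and the norm.** By convexity, $\|A\boldsymbol U\|^2/\|\boldsymbol U\|^2\ge\gamma^{(\eta/h)\boldsymbol w\cdot\boldsymbol\ell}$. By Lemma 1, applied to $A\boldsymbol U\in\mathbb R^2$, the noise does not decrease the expected log norm. Hence after any sequence of up and down trials, $D$ of which are down trials,
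$$\frac\eta h\log\frac1\gamma\cdot R\ \ge\ -\mathbb E\log\frac{\|\boldsymbol U\|^2}{\gamma^D}\ \ge\ -4\log\mathbb E\Big(\frac{\|\boldsymbol U\|}{\beta^D}\Big)^{1/2}.\tag{5}$$
Note that $2h\le\log(1/\gamma)\le3h$.

**Step 2: Moments within a cycle.** Suppose that $\nu\le\nu_0$. Let $m$ be the largest integer with $\gamma^m\ge\nu^4/\delta^2$. For small $\nu_0$,
$$\gamma^m\le4\nu^4/\delta^2\le\nu^2\le\tfrac12,\qquad m\sigma^2\le4\nu^2\log(1/\nu)\le\delta^2,\qquad m\le\frac{2\log(1/\sigma)}h .$$
A cycle has three phases: $m$ up trials, $m$ down trials and $m$ up trials. Start it from an arbitrary unit vector $(X_0,Y_0)$.

Write $[V]=(\mathbb EV^4)^{1/2}$. If $\xi$ is standard normal and independent of $(V,B)$, then expanding the fourth power and using Cauchy–Schwarz gives
$$[V+B\xi]\le[V]+3[B].\tag{6}$$
Also $[\|\boldsymbol U\|]\le[X]+[Y]$. After $t$ trials of a phase, let $d_t$ be the value of $[\cdot]$ for the coordinate that the phase damps, and let $e_t$ be its value for the other coordinate. By (6),
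$$d_{t+1}\le\gamma d_t+3\sigma^2(d_t+e_t),\qquad e_{t+1}\le e_t+3\sigma^2(d_t+e_t).$$
Let $K=\max_{t\le m}e_t$. Since $m\sigma^2$ and $\nu$ are small, the first inequality gives $d_t\le2\gamma^td_0+6\nu^2K$. Summing the second then gives $K\le e_0+6\nu^2d_0+K/2$. Applying these two bounds to the phases in turn, we find:

| Phase | $[X]\lesssim$ | $[Y]\lesssim$ |
|---|---|---|
| first (up) | $1$ | $\gamma^t+\nu^2$ |
| second (down) | $\gamma^t$ | $\nu^2$ |
| third (up) | $\gamma^m$ | $\nu^2\gamma^t$ |

**Step 3: Each cycle contracts the norm.** Let $D_t$ count the down trials among the first $t$ trials of the cycle. Then $X_t/\beta^{D_t}$ is a martingale with increments $\sigma\|\boldsymbol U_t\|\xi/\beta^{D_{t+1}}$. Write its final value as $X_0+W$, so that $\mathbb EW=0$. By (6) and the table,
$$[W]\lesssim m\sigma^2+\nu^4\gamma^{-m}\lesssim\delta^2 .$$

For a lower bound on the variance, note that $\mathbb E\|\boldsymbol U\|^2\ge X_0^2$ during the first phase. So $\mathbb EY^2\ge X_0^2\nu^2(1-\gamma^m)$ at its end, and $\mathbb EY^2$ does not decrease in the second phase. The increments of the second phase alone give
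$$\mathbb EW^2\ge X_0^2\,\nu^4\gamma^{-m}(1-\gamma^m)^2\ge X_0^2\delta^2/16 .$$

For all real $z$ we have $|1+z|^{1/2}\le1+z/2-z^2/8+C|z|^3$. If $|X_0|\ge1/2$, then taking $z=W/X_0$ gives
$$\mathbb E|X_0+W|^{1/2}\le1-\delta^2/128+C\delta^3 .$$
If $|X_0|<1/2$, the same expectation is at most $(1/2+C\delta)^{1/2}$. By the last row of the table, $\mathbb E|Y/\beta^m|^{1/2}\lesssim\nu^{1/2}$ at the end of the cycle. Choosing $\delta$ and then $\nu_0$ small, we conclude that
$$\mathbb E\big(\|\boldsymbol U\|/\beta^m\big)^{1/2}\le1-\delta^2/200$$
at the end of the cycle, for every unit start vector.

The process commutes with scaling, so these factors multiply over cycles. If $T\ge3m$, play $\lfloor T/(3m)\rfloor$ cycles followed by zero losses. By (5), $R\ge cT/(m\eta)\ge c'T/\log(1/\sigma)$.

**Step 4: The remaining cases.** If $\nu>\nu_0$, or if $\nu\le\nu_0$ and $T<3m$, play only up trials. Let $q$ be the normalized weight of expert 2, so that $R\ge\frac12\sum_t\mathbb Eq_t$. The gradient step turns $q$ into some $\tilde q\in[\gamma q,q]$. The noise then turns the direction of $\boldsymbol U$ by a symmetric random angle $\zeta$, distributed so that
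$$\sin^2\zeta=\frac{s^2\xi_2^2}{(1+s\xi_1)^2+s^2\xi_2^2},\qquad s=\frac{\sigma\|\boldsymbol U\|}{\|A\boldsymbol U\|}\in[\sigma,2\sigma].$$
Thus $c\sigma^2\le\mathbb E\sin^2\zeta\le C\sigma^2$. The new weight has mean $\tilde q+(1-2\tilde q)\mathbb E\sin^2\zeta\ge\mu q+c\sigma^2$, where $\mu=\gamma-2C\sigma^2\ge1/8$ for small $\sigma_0$. Since $1-\mu=(1-\gamma)(1+2C\nu^2)$,
$$\mathbb Eq_{t+1}\ge\frac{\mu^t}2+(1-\mu^t)\frac{c\nu^2}{1+2C\nu^2}.$$
If $\nu>\nu_0$, this is at least a constant and the regret is linear. If $\nu\le\nu_0$, then $\log(1/\mu)\lesssim h$, so $R\ge c'\min\{T,1/h\}$. Because $T<3m\le6\log(1/\sigma)/h$, this proves the theorem. ∎

## Appendix B. Proof of Theorem 9

Let $h=\min\{\eta,h_0\}$ for a sufficiently small constant $h_0$, and let $m=\lceil10\log(1/h)/h\rceil$. Write $p=w_1$, $q=w_2$, $\rho=q/p$, $a=\eta\ell_1$ and $b=\eta\ell_2$. We only use $a,b\in[0,h]$. A prime denotes the value after a trial. The regret of a trial against arm 1 is $q(b-a)/\eta$, and
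$$\rho'=\begin{cases}\rho\,(1-a/p)^{-2}&\text{with probability }p,\\ \rho\,(1-b/q)^{2}&\text{with probability }q.\end{cases}$$
By (2), the normalizer satisfies $Z\ge(1-\eta\ell_I)^2$.

**Short horizons.** If $T<m$, take $(a,b)=(0,h)$ throughout. Then $p'\le p/(1-h)^2\le p+3h$, so $R\ge\frac h{4\eta}\min\{T,\frac1{12h}\}$. Either $1/h\ge T$, or $T<m\le11(\log T)/h$. Since $h/\eta\ge h_0$, the lower bound follows in both cases.

**The loss sequence.** For $T\ge m$ we use random losses that are independent of the algorithm. Some fixed realization then has at least the average regret. There are three kinds of phases, each of $m$ trials, and all draws are independent.

- *Up:* $a=0$, and $b$ is uniform on $[0,h]$.
- *Settle:* $a$ is uniform on $[0,h/2]$, and $b$ is uniform on $[0,h]$.
- *Down:* $b=0$, and $a$ is uniform on $[0,h]$ in the first $\kappa$ trials and zero afterwards. The law of $\kappa$ is chosen in Step 3.

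We play one up phase, then $J=\lfloor(T-m)/(3m)\rfloor$ cycles of the form (settle, down, up), and then zero losses. Almost surely no weight becomes zero.

**Step 1: A lower bound on the regret of one trial.** Let $\Phi=\log\max\{p,h\}$ and
$$g=\frac{a^2}p\,\mathbf 1[p\ge4h]-3a\,\mathbf 1[p<4h].$$
We claim that
$$2q(b-a)\ \ge\ \mathbb E_t\Phi'-\Phi+g-2h^2 .\tag{7}$$
The normalization raises $\Phi$ by at most $-2\log(1-\eta\ell_I)$, which has mean at most $2pa+2qb+2h^2$. Before the normalization, $p$ is multiplied by $(1-a/p)^2$ with probability $p$. If $p\ge4h$, the result is still at least $h$, and the mean change of $\Phi$ is $2p\log(1-a/p)\le-2a-a^2/p$. If $p<4h$, the mean change is at most $2p\log\max\{1,a/p\}\le a$. In both cases it is at most $-2a-g$, which proves (7).

It remains to show that the terms $g$ of one cycle add up to a positive constant in expectation.

**Step 2: The state before a down phase.** For $X>0$, direct integration gives
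$$\frac1X\int_0^X|1-x|^{-1/2}dx\le1+2\min\{1,X\}.$$
So the draws of arm 2 contribute at most $2\rho^{-1/4}\min\{q,h\}\le2h^{3/4}$ to the mean change of $\rho^{-1/4}$. The draws of arm 1 contribute $\rho^{-1/4}(\sqrt{p|p-a|}-p)$. This is at most $-\frac a2\rho^{-1/4}$ if $p\ge a$. If $p<a$, then $\rho^{-1/4}\le1$ and the contribution is at most $a/2$. Together with the symmetric argument, we get in every phase
$$\mathbb E\rho'^{-1/4}\le\Big(1-\frac{\mathbb Ea}2\Big)\mathbb E\rho^{-1/4}+3h^{3/4},\qquad \mathbb E\rho'^{\,1/4}\le\Big(1-\frac{\mathbb Eb}2\Big)\mathbb E\rho^{1/4}+3h^{3/4}.$$
In a settle phase both factors are at most $1-h/8$. Moreover, $(1-h/8)^m\le h^{5/4}$ and $25h^{-1/4}+9mh^{3/4}\le1/h$. By induction over the cycles,
$$\mathbb E\rho^{\pm1/4}\le1/h\ \text{ at all times},\qquad\mathbb E\rho^{\pm1/4}\le25h^{-1/4}\ \text{ after each settle phase}.\tag{8}$$

Next, $(1-x)^{-2}\le1+2x+5x^2$ on $[0,1/4]$. So whenever $a=0$ or $p\ge4h$,
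$$\mathbb E_t\rho'\le\rho(1+2a-2b)+(5a^2\rho+b^2)(1+\rho).\tag{9}$$
In an up phase, and in a settle phase while $\rho\le1$, averaging over $a$ and $b$ gives
$$\mathbb E[\rho'\mid\rho]\le(1-h/2)\rho+2h^2 .\tag{10}$$
An up phase that starts at $\rho_0$ therefore ends with conditional mean at most $h^5\rho_0+4h$. By Jensen's inequality and (8),
$$\mathbb E\rho^{1/4}\le3h^{1/4}\quad\text{after each up phase}.\tag{11}$$

Fix a cycle. Let $G$ be the event that $\rho\le1$ throughout its settle phase, including both ends. By (10), the process $\min\{1,\rho_t\}-2h^2t$, stopped when $\rho$ first exceeds 1, is a supermartingale in this phase. With (11), this gives
$$\Pr(G^c)\le3h^{1/4}+2mh^2\le4h^{1/4}.$$
At the end of the settle phase, (10) gives $\mathbb E[\rho\,\mathbf 1_G]\le5h$. With $c_0=10^{-8}$, (8) and Markov's inequality give $\Pr(G,\ \rho\ge c_0h)\ge1/2$ at that time.

**Step 3: The down phase.** Number its trials $t=0,1,\dots$. Since $\kappa$ is independent of the other draws, we first analyze the process with $\kappa=\infty$. Let $\lambda=h+2h^2$ and $s_t=h^2e^{\lambda t}$, and let $\theta$ be the first $t$ with $p_t<4h$.

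Before time $\theta$, (9) gives $\mathbb E[\rho'\mid\rho]\le\rho\,(1+h+2h^2(1+\rho))$. The function $f(\rho)=\rho/(1+2h\rho)$ is increasing and concave, and $\rho f'(\rho)=f(\rho)/(1+2h\rho)$. Hence $\mathbb E[f(\rho')\mid\rho]\le e^\lambda f(\rho)$ before time $\theta$. Since $f(\rho_\theta)\ge1/(10h)$, optional stopping gives $\mathbb E[\mathbf 1_G/s_\theta]\le50$, where $1/s_\infty=0$. For $F_t=\Pr(G,\ \theta\le t)$ it follows that
$$F_t\le50s_t,\qquad\sum_t\frac{F_t}{s_t}\le\frac{50}{1-e^{-\lambda}}\le\frac{100}h.\tag{12}$$

In the other direction, $\mathbb E[1/\rho'\mid\rho]=(1-h+h^2/3)/\rho+h^2/3$ exactly. If $s_t\le1$, then $t\le2\log(1/h)/h<m$. For such $t$ and $\rho_0\ge c_0h$,
$$\mathbb E[1/\rho_t\mid\rho_0]\le\frac{e^{-(h-h^2/3)t}}{c_0h}+h\le\frac{3h}{c_0s_t}.$$
By Step 2 and Markov's inequality, both $G$ and $\rho_t\ge c_0s_t/(6h)$ hold with probability at least $1/4$. If $s_t\le1/400$, then $F_t\le1/8$. So with probability at least $1/8$, we have both $p_t\ge4h$ and $1/p_t\ge c_0s_t/(6h)$. With $c_1=c_0/144$, this shows that
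$$\mathbb Eg_t\ge c_1hs_t-\tfrac32h\big(F_t+\Pr(G^c)\big)\qquad\text{whenever }s_t\le1/400 .$$

Define the constant $\epsilon$ by $\log\frac1{400\epsilon}=304/c_1$, and choose $\kappa$ with
$$\Pr(\kappa>t)=\min\{1,\epsilon/s_t\}\cdot\mathbf 1[s_t\le1/400].$$
For small $h_0$, at least $152/(c_1h)$ trials have $\epsilon\le s_t\le1/400$. By (12), the down phase contributes
$$\sum_t\Pr(\kappa>t)\,\mathbb Eg_t\ \ge\ 152\epsilon-150\epsilon-\tfrac32hm\Pr(G^c).$$
In the settle phase $g\ge-3h\mathbf 1_{G^c}$, and in the up phase $g=0$. The expected sum of $g-2h^2$ over a cycle is therefore at least $2\epsilon-Ch^{1/4}\log(1/h)$, which is at least $\epsilon$ for small $h_0$.

**Step 4: Summing up.** Initially $\Phi=-\log2$. After the last up phase, (11) gives
$$\mathbb E\Phi\ge-\mathbb E\log(1+\rho)\ge-4\,\mathbb E\rho^{1/4}\ge-12h^{1/4}.$$
Summing (7) over all phases,
$$2\eta R\ \ge\ \log2-12h^{1/4}-2mh^2+\epsilon J\ \ge\ \epsilon(J+1)\ \ge\ \frac{\epsilon T}{4m}.$$
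Since $h/\eta\ge h_0$ and $T\ge m\ge1/h$, we conclude that $R\ge cT/\log T$.

**The upper bound.** We may assume that $T$ is large. Let $\eta=(\log T)/(20T)$, fix an arm $i$, and stop the process when $w_i<T^{-1/2}$. Until then $x=\eta\ell_i/w_i\le1/4$.

If arm $i$ is drawn, then $Z\le1$ and $1/M\le1+4x$. If the other arm $j$ is drawn, then $Z\le1+\eta^2/w_j$. Hence $\mathbb E_t[1/w_i']\le e^{5\eta}/w_i$. By Markov's inequality, the process stops with probability at most $2e^{5\eta T}T^{-1/2}=2T^{-1/4}$.

Before it stops, $\log M\ge-2x-2x^2$ whenever arm $i$ is drawn. So the proof of Theorem 6 applies with an additional error of $2\eta^2\sqrt T$ per trial. Altogether,
$$R\le\frac{\log2}{2\eta}+\eta T+\eta T^{3/2}+2T^{3/4}\le\frac{CT}{\log T}.\qquad∎$$
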